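# The Limits of Characteristic Guidance: Deterministic Minimax Rates at Low Noise for Smooth Log-Concave Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Characteristic guidance corrects classifier-free guidance without training, and it is exact under a harmonic ansatz. We drop the ansatz and determine how far any deterministic training-free rule can improve on it. We assume $L$-Lipschitz prior and likelihood scores on $\mathbb R^d$ with $d\ge20$, a log-concave likelihood, guidance scale $\omega\ge1$, and noise variance $\sigma^2\le1/(2L)$. We measure the worst-case error of the predicted noise over points where the usual guidance term has norm at most $\sqrt d$. Put $\tau=(1+\omega)L\sigma^2$. For $\tau\le1/4$, characteristic guidance has error $\Theta(\tau^2\sqrt d)$, and four score calls attain this rate. No deterministic rule gains more than a constant factor, even with $\exp(c\tau^2d)$ adaptive, exact calls at arbitrary points and noise levels. For $\tau\ge1/4$, the variational solution of characteristic guidance has error $\Theta(\sqrt{\tau d})$. A proximal rule reduces this to $3\sqrt d$, which is optimal up to a constant among deterministic rules with $\exp(cd)$ calls.

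## 1. Introduction

Guidance tries to denoise for the distribution $p(x|c)^{1+\omega}p(x)^{-\omega}$ using networks trained only on $p(x|c)$ and $p(x)$. Classifier-free guidance (Ho & Salimans, 2022) extrapolates the two networks linearly, which is inexact at positive noise. Characteristic guidance (Zheng & Lan, 2024) evaluates them at two shifted points instead. The result solves the score Fokker–Planck (FP) equation if all the scores involved are harmonic, as they are for Gaussians.

This invites further corrections. One could use more shifted points, probe other noise levels, or estimate the neglected Laplacian by finite differences. Each exact score value is already a $d$-dimensional integral, so it is not clear that anything limits this program.

This paper finds the limit for Lipschitz scores, log-concave likelihoods, $\omega\ge1$, $d\ge20$ and $L\sigma^2\le1/2$. The table gives the worst-case errors over points where the guidance term has norm at most $\sqrt d$, with $\tau=(1+\omega)L\sigma^2$.

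| | $\tau\le1/4$ | $\tau>1/4$ |
|---|---|---|
| Characteristic guidance (variational solution) | $\Theta(\tau^2\sqrt d)$ | $\Theta(\sqrt{\tau d})$ |
| Best deterministic rule with $k$ calls | $\Theta(\tau^2\sqrt d)$ | $\Theta(\sqrt d)$ |
| Range of $k$ covered | $4$ to $\max\{d/2,e^{c\tau^2d}\}$ | $O(\tau\log(2+\tau))$ to $\max\{d/2,e^{cd}\}$ |

For small $\tau$, classifier-free guidance can have error $\tau\sqrt d/2$. The first fixed-point iteration of characteristic guidance therefore gains a full order in $\tau$, and exponentially many further deterministic calls gain at most a constant factor. For large $\tau$, the available improvement is a factor of order $\sqrt\tau$. We also show that randomized rules with a bounded number of calls cannot beat the order $\tau^2$, even on average over the noisy input.

## 2. Related Works

### 2.1 Guidance and Its Corrections

The closest work is Zheng & Lan (2024), whose exactness theorem gives no error bound when the ansatz fails. Chidambaram et al. (2024) show that classifier-free guidance can miss its intended distribution. Moufad et al. (2025) identify the missing part of its score as the gradient of a Rényi divergence. They prove that this part is $O(\sigma^2)$ at a fixed point and scale. The corresponding error for characteristic guidance is $O(\sigma^3)$ by Theorem 5.2, uniformly in the point. Feynman–Kac correctors (Skreta et al., 2025; Mattar & Freedman, 2026) address the bias with random particles. We know of no earlier minimax rate for computing the guided denoiser.

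Our upper bound reads characteristic guidance as a matching of posterior means. That principle is familiar from expectation consistent inference (Opper & Winther, 2005). Dehaene & Barthelmé (2015) use integration by parts and log-concavity in a similar spirit to analyze expectation propagation.

### 2.2 Query Lower Bounds

Xun & Price (2026) prove score-query lower bounds for sampling the distribution whose scores are supplied. Here the scores of two distributions are supplied and that of a third is wanted.

Exponential lower bounds for deterministic algorithms are known for integrating functions with Lipschitz gradients (Hinrichs et al., 2014) and for smoothing Lipschitz functions (Kornowski, 2026). Those oracles are local, so a perturbation can hide away from the queried points. A noisy score depends on the density everywhere, and an exact answer can expose an arbitrarily small change. Our main construction cancels these changes exactly, using the fact that every isotropic Gaussian kernel factorizes.

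We borrow the resisting oracle of Nemirovski & Yudin (1983), the regularization of Lasry & Lions (1986), and the averaging over random bumps of Bakhvalov (1959).

## 3. Background

### 3.1 Denoisers and the Guided Distribution

Write the unconditional density as $p_0\propto e^{-V}$ and the conditional density as $p_1\propto e^{-V-f}$. Set
$$w=1+\omega,\qquad V_s=V+sf,\qquad p_s\propto e^{-V_s}.$$
Guidance targets $p_w$, and $V_w=wV_1-\omega V_0$.

Let $D_s(x)$ be the posterior mean of $Z\sim p_s$ given $Z+\mathcal N(0,\sigma^2I)=x$. The ideal noise prediction is
$$\epsilon_s(x)=\frac{x-D_s(x)}{\sigma}=-\sigma\nabla\log\big(p_s*\mathcal N(0,\sigma^2I)\big)(x).$$
The variance-preserving convention reduces to this one on dividing $x$ by $\sqrt{\bar\alpha}$ and setting $\sigma^2=(1-\bar\alpha)/\bar\alpha$. The FP solution that guidance seeks is $\epsilon_w$.

### 3.2 Classifier-Free and Characteristic Guidance

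For fixed $x$, define
$$\Phi(\Delta)=w\,\epsilon_1(x+\omega\Delta)-\omega\,\epsilon_0(x+w\Delta),\qquad T(\Delta)=\sigma\big[\epsilon_0(x+w\Delta)-\epsilon_1(x+\omega\Delta)\big].$$
Classifier-free guidance is $\epsilon_{CF}=\Phi(0)$. Characteristic guidance is $\epsilon_{CH}=\Phi(\Delta)$, where $\Delta=T(\Delta)$. We take its optional projection to be the identity, as in the theory of Zheng & Lan.

## 4. Problem Description

Let $\mathcal P(L)$ be the set of pairs $(p_0,p_1)$ such that:

- $\nabla V$ and $\nabla f$ are $L$-Lipschitz;
- $f$ is convex and $p_w$ is normalizable.

The prior need not be log-concave. Throughout, $\omega\ge1$ and $L\sigma^2\le1/2$. Rescaling space by $\sigma$ preserves noise predictions, so **from now on $\sigma=1$**. Thus
$$L\le\tfrac12,\qquad \tau=wL,\qquad L\le\tau/2\le\omega L\le\tau .$$
The letters $c,C$ denote positive absolute constants.

A **$k$-query rule** knows $d,L,\omega$ and the input $x$. It adaptively chooses at most $k$ triples $(i,y,t)\in\{0,1\}\times\mathbb R^d\times[0,\infty)$ and receives the exact vectors $\nabla\log(p_i*\mathcal N(0,tI))(y)$. It then outputs $\hat\epsilon(x)$. Its other computation is unrestricted.

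Call $x$ **regular** if $\omega|\epsilon_1(x)-\epsilon_0(x)|\le\sqrt d$, that is, if the guidance term is no larger than a typical noise vector. The minimax error is
$$\mathcal R_k=\inf_{\text{deterministic }k\text{-query rules}}\ \ \sup_{\mathcal P(L),\ x\text{ regular}}\ |\hat\epsilon(x)-\epsilon_w(x)| .$$

As a baseline, take $V=L|z|^2/2$, $f=L|z-a|^2/2$ and $x=0$. Then $\epsilon_s(0)=-sLa/(1+L+sL)$, so
$$|\epsilon_{CF}-\epsilon_w|=\omega|\epsilon_1-\epsilon_0|\,\frac{\tau}{1+L+\tau}.$$
For $\tau\le1/4$ and a suitable $a$, this is at least $\tau\sqrt d/2$ at a regular point.

## 5. Methodology

### 5.1 The Guidance Rules

**Lemma 5.1.** *Each $D_s$, $0\le s\le w$, is a diffeomorphism whose inverse $Y_s$ is the gradient of a convex function $\Gamma_s$. The solutions of $\Delta=T(\Delta)$ correspond bijectively to the critical points $m$ of*
$$J(m)=w\Gamma_1(m)-\omega\Gamma_0(m)-x\cdot m,$$
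*and $\epsilon_{CH}=x-m$.*

A **variational solution** is one given by a global minimizer of $J$. We also use two rules with explicit costs.

- The **four-call rule** outputs $\Phi(T(0))$. It is characteristic guidance stopped after one iteration.
- The **proximal rule** applies gradient descent to $U(z)=V_w(z)+|z-x|^2/2$, starting from $D_1(x)$. It takes $j_\tau=\lceil(3+2\tau)\log(3+9\tau)\rceil$ steps of size $2/(3+2\tau)$ and outputs $x$ minus the last iterate. Each step uses two queries at $t=0$.

### 5.2 Theoretical Foundation

**Theorem 5.2 (upper bounds).** *Let the pair lie in $\mathcal P(L)$.*

*(a) If $\tau\le1/4$, the fixed point is unique, and at every $x$*
$$|\epsilon_{CH}-\epsilon_w|\le11\tau^2\sqrt d .$$
*At regular points the four-call rule has error at most $60\tau^2\sqrt d$.*

*(b) If $\tau\ge1/4$, a variational solution exists at every $x$, and each has error at most $7\sqrt{\tau d}$. At regular points the proximal rule has error at most $3\sqrt d$.*

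Lemma 5.1 and Theorem 5.2 are proved in Appendices A and B. The main result is the matching lower bound, proved in Appendices C and D.

**Theorem 5.3 (deterministic barrier).** *Let $d\ge20$ and*
$$k\le K:=\max\big\{d/2,\ \exp(c\min\{\tau^2,1\}\,d)\big\}.$$
*For every deterministic $k$-query rule there is a pair of smooth, strongly log-concave densities in $\mathcal P(L)$ with $\epsilon_0(0)=\epsilon_1(0)=0$ and*
$$|\hat\epsilon(0)-\epsilon_w(0)|\ge c\min\{\tau^2,1\}\sqrt d .$$

**Theorem 5.4 (sharpness for characteristic guidance).** *For $d\ge20$, some pair in $\mathcal P(L)$ has $\epsilon_0(0)=\epsilon_1(0)=0$, a unique fixed point, and*
$$|\epsilon_{CH}(0)-\epsilon_w(0)|\ge c\min\{\tau^2,\sqrt\tau\}\sqrt d .$$

**Theorem 5.5 (randomized order barrier).** *Let $\tau\le1/4$ and $d,k\ge1$. For every measurable randomized $k$-query rule there is a pair in $\mathcal P(L)$ with*
$$\mathbb E\,|\hat\epsilon(x)-\epsilon_w(x)|^2\ge c\,\tau^4d\,k^{-14}.$$
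*The expectation is over the rule's randomness and $x\sim p_w*\mathcal N(0,I)$.*

These two theorems are proved in Appendices E and F.

In summary, let $k_0=4$ for $\tau\le1/4$ and $k_0=1+2j_\tau$ otherwise. For $d\ge20$ and $k_0\le k\le K$,
$$\mathcal R_k=\Theta\big(\min\{\tau^2,1\}\sqrt d\big).$$
The worst-case error of the variational solution of characteristic guidance is $\Theta(1+\sqrt\tau)$ times $\mathcal R_k$.

## 6. Constructions

Fix $\kappa=1/400$. In each construction the input is $x=0$, and $\xi$ is the first coordinate of $z$.

### 6.1 Hidden Directions: Where Few Queries Cannot Look

Let $n=\lfloor(d-2)/4\rfloor$. Let $u,v\in\mathbb R^n$ be coordinates along $2n$ orthonormal vectors perpendicular to the $\xi$ axis. Define
$$h=\kappa L\sin\frac{\xi}{\sqrt n}\sum_{i=1}^n(\cos u_i-\cos v_i),$$
$$V_0=\frac L4|z|^2+h,\qquad V_1^\pm=\frac L2|z|^2\pm\frac L8\big(|u|^2-|v|^2\big).\tag{1}$$
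Guidance narrows one of the two blocks more than the other. The sign decides which, and hence which way $\xi$ moves. Queries with $u=v=0$ cannot detect the sign.

### 6.2 Correlated Gaussians: Where the Harmonic Ansatz Only Appears to Hold

Let $n=\lfloor(d-1)/2\rfloor$ and $z=(\xi,u,v)$ with $u,v\in\mathbb R^n$. For even $d$ there is one more coordinate, which stays Gaussian and independent. Start from
$$V_0^\circ=\frac L4|z|^2,\qquad V_1=\frac L2|z|^2-\frac L4\,u\cdot v.\tag{2}$$
The guided posterior correlates $u$ and $v$ with strength of order $\tau$. Every query to $p_0$, however, integrates against a function of $u$ times a function of the other variables. We use this mismatch to perturb $p_0$ on almost all of the guided posterior's mass while leaving exponentially many answers exactly unchanged.

### 6.3 A Funnel: Where Characteristic Guidance Can Be Improved

For $\tau\ge1$, let $n=d-1$, $z=(\xi,y)$, $\alpha=(\tau n)^{-1/2}$, and
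$$V=\frac L2|z|^2,\qquad f=\frac L8\sum_{i=1}^n\big[(y_i-\alpha\xi)_+^2+(-y_i-\alpha\xi)_+^2\big]+a\xi.\tag{3}$$
The conditional posterior presses against the walls of a funnel that opens toward positive $\xi$. We choose the slope $a$ to balance that pressure, so characteristic guidance sees nothing to correct. At scale $w$ the balance fails, and the true posterior moves by order $\sqrt{\tau d}$.

## 7. Discussion

### 7.1 The Role of Determinism

Theorem 5.3 does not extend to randomized rules. Suppose $aI\preceq\nabla^2U\preceq bI$ with $a>0$. After $j$ steps of size $\eta\le2/(a+b)$, the unadjusted Langevin algorithm is within $W_2$ distance
$$(1-a\eta)^jW_{\rm init}+1.65\,(b/a)\sqrt{\eta d}$$
of its target, where $W_{\rm init}$ is the initial distance (Dalalyan & Karagulyan, 2019, Theorem 1).

For $\tau\le1/4$ and regular $x$, starting at $D_1(x)$ gives $W_{\rm init}=O(\sqrt d)$ by Appendix B. Take $\eta$ of order $\delta^2$ and average about $\delta^{-2}$ independent chains. This gives root-mean-square error $O(\delta\sqrt d)$ with $O(\delta^{-4}\log(2/\delta))$ queries, regardless of $d$.

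So for fixed $\tau\le1/4$ and large $d$, a rule of subexponential cost can beat characteristic guidance by an arbitrarily large factor, but only by using randomness. Theorem 5.5 shows that the number of calls must still grow with that factor.

### 7.2 The Role of the Harmonic Ansatz

The ansatz is not needed for second-order accuracy, by Theorem 5.2(a). It also cannot be certified by deterministic queries within the budget of Appendix D. There, every answer equals that of a Gaussian pair, yet the guided denoiser differs from the Gaussian one by order $\tau^2\sqrt d$.

## 8. Conclusion

For Lipschitz scores and log-concave likelihoods at low noise, we determined the deterministic minimax error of training-free guidance over an exponentially wide range of query budgets. One iteration of characteristic guidance attains it when $\tau\le1/4$. For larger $\tau$, its variational solution is suboptimal by a factor of order $\sqrt\tau$.

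## 9. Limitation

**Scope.** We bound denoiser error, not the law of the final samples. The upper bounds need a log-concave likelihood and $L\sigma^2\le1/2$. The proximal rule uses exact scores at zero noise, which trained networks may approximate poorly. The hard pair in Theorem 5.3 depends on the rule and is hard at one chosen input.

**Constants.** The constant in the exponent of $K$ is very small, so at image dimensions the useful range is $k\le d/2$. We do not claim that the exponent $14$ in Theorem 5.5 is sharp.

## Appendix A. Posteriors with Matched Means

Let $Z$ have density proportional to $e^{-U}$, where $aI\preceq\nabla^2U\preceq bI$ and $a>0$. Let $z^*$ minimize $U$. Then
$$\mathbb E\nabla U(Z)=0,\qquad b^{-1}I\preceq\operatorname{Cov}Z\preceq a^{-1}I,\qquad \mathbb E|Z-z^*|^2\le d/a.\tag{4}$$
The first statement is integration by parts. The second consists of the Cramér–Rao and Brascamp–Lieb (1976) inequalities. The third follows from $\mathbb E[(Z-z^*)\cdot\nabla U(Z)]=d$.

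**Proof of Lemma 5.1.** The denoiser $D_s$ is the gradient of
$$\psi_s(y)=\log\int e^{y\cdot z-|z|^2/2-V_s(z)}\,dz,$$
and $\nabla D_s$ is the posterior covariance. By (4), $\psi_s$ is strongly convex. Hence $D_s$ is a diffeomorphism, and its inverse is the gradient of the Legendre transform $\Gamma_s$ of $\psi_s$. Moreover,
$$(1-L)I\preceq\nabla Y_s\preceq(1+L+sL)I.\tag{5}$$

The pairs $x_1=x+\omega\Delta$, $x_0=x+w\Delta$ are exactly those with $wx_1-\omega x_0=x$, and $\Delta=x_0-x_1$. The equation $\Delta=T(\Delta)$ then says that $D_0(x_0)=D_1(x_1)$. Calling this common value $m$ gives $wY_1(m)-\omega Y_0(m)=x$ and $\Phi(\Delta)=x-m$. ∎

**Lemma A.1.** *Let $\mu\propto e^{-U}$ and $\mu'\propto e^{-U-g}$ have the same mean $m$. Suppose both potentials are $\frac12$-strongly convex with Lipschitz gradients, and $\nabla g$ is $M$-Lipschitz. Then $W_2(\mu,\mu')\le3M\sqrt d$.*

*Proof.* Run stationary Langevin diffusions $Z_r,Z_r'$ for $\mu,\mu'$ with the same Brownian motion, and put $q(r)=\mathbb E|Z_r-Z'_r|^2$. Since $\mathbb E(Z_r-Z_r')=0$, we may subtract the constant $\nabla g(m)$ from the difference of the drifts. This gives
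$$q'\le-q+2\,\mathbb E\big[(Z_r-Z_r')\cdot(\nabla g(Z_r')-\nabla g(m))\big]\le-q+2M\sqrt{2d}\,\sqrt q ,$$
where the last step uses (4). Thus $W_2\le\limsup_r\sqrt{q(r)}\le2M\sqrt{2d}$. ∎

## Appendix B. Proof of Theorem 5.2

**Characteristic guidance for $\tau\le1/4$.** Here $L\le1/8$. By (5), $\nabla^2J\succeq(1-2\tau)I$, so $J$ has a unique critical point $m$.

Let $\mathbb E_s$ denote expectation under the posterior of $p_s$ given the observation $Y_s(m)$. All these posteriors have mean $m$, and (4) gives $Y_s(m)=m+\mathbb E_s\nabla V_s$. Since $x=wY_1(m)-\omega Y_0(m)$ and $V_w=wV_1-\omega V_0$,
$$Y_w(m)-x=w(\mathbb E_w-\mathbb E_1)\nabla V_1-\omega(\mathbb E_w-\mathbb E_0)\nabla V_0 .$$
The posterior potentials with indices $w$ and $s$ differ by $(w-s)f$ plus an affine function. Lemma A.1 therefore gives
$$|Y_w(m)-x|\le w\cdot2L\cdot3\omega L\sqrt d+\omega\cdot L\cdot3wL\sqrt d\le9\tau^2\sqrt d .$$
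The error equals $|D_w(Y_w(m))-D_w(x)|$, and $D_w$ is $\frac87$-Lipschitz by (5). So the error is at most $11\tau^2\sqrt d$.

**The four-call rule.** By (5), $\epsilon_0$ is $\frac87L$-Lipschitz and $\epsilon_1$ is $2L$-Lipschitz. Hence $T$ is $q$-Lipschitz and $\Phi$ is $\omega q$-Lipschitz, where $q=22\tau/7\le11/14$. At a regular point $\omega|T(0)|\le\sqrt d$, so the fixed point $\Delta$ satisfies
$$|\Phi(T(0))-\Phi(\Delta)|\le\frac{\omega q^2}{1-q}|T(0)|\le47\tau^2\sqrt d .$$

**Variational solutions for $\tau\ge1/4$.** The Gibbs variational principle gives
$$\Gamma_s(m)=\min\Big\{\int\big(V_s+|z|^2/2+\log\mu\big)\,d\mu:\ \mu\text{ is a density with mean }m\Big\}.$$
For $s\in\{0,1\}$, the function $V_s+|z|^2/2$ exceeds its tangent at $m$ by an amount between $(1-L)|z-m|^2/2$ and $(1+2L)|z-m|^2/2$. The minimum of $\int(\lambda|z-m|^2/2+\log\mu)\,d\mu$ is $\frac d2\log\frac{\lambda}{2\pi}$, attained by a Gaussian with mean $m$. Therefore
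$$\Big|\Gamma_s(m)-V_s(m)-\tfrac12|m|^2+\tfrac d2\log2\pi\Big|\le Ld .$$

Up to an additive constant, $J$ is thus uniformly within $2\tau d$ of the $\frac12$-strongly convex function $U=V_w+|\cdot-x|^2/2$. So $J$ has a minimizer. Every minimizer $m$ satisfies $\frac14|m-z^*|^2\le4\tau d$, where $z^*$ minimizes $U$. By (4), $|z^*-D_w(x)|\le\sqrt{2d}$. The error is at most $4\sqrt{\tau d}+\sqrt{2d}\le7\sqrt{\tau d}$.

**The proximal rule.** For $s=0,1$, put $m_s=D_s(x)$ and $g_s(z)=z-x+\nabla V_s(z)$. By (4), $|g_s(m_s)|\le(1+s)L\sqrt{2d}$. Since $\nabla U=wg_1-\omega g_0$,
$$|\nabla U(m_1)|\le3\tau\sqrt{2d}+\tfrac32\,\omega|m_1-m_0| .$$
At a regular point this gives $|m_1-z^*|\le(3+9\tau)\sqrt d$, for every $\tau$.

We have $\frac12I\preceq\nabla^2U\preceq(\frac32+\tau)I$, so each step multiplies the distance to $z^*$ by at most $1-1/(3+2\tau)$. The last iterate is within $\sqrt d$ of $z^*$, and hence within $3\sqrt d$ of $D_w(x)$. ∎

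## Appendix C. Theorem 5.3 for at Most $d/2$ Queries

It suffices to prove Theorem 5.3 for $\tau\le1/4$. For larger $\tau$, pass to the subclass $\mathcal P(1/(4w))$. In this appendix and the next, set
$$b=1+\frac L2+\frac\tau2,\qquad\beta=\frac\tau4,\qquad\text{so that}\quad 1\le b-\beta\le b+\beta\le\frac54 .$$

**Membership.** In (1), $\|\nabla^2h\|\le4\kappa L$. The quadratic parts of $V_0$ and of $f=V_1^\pm-V_0$ have Hessians between $\frac L4I$ and $\frac{3L}4I$. Both pairs are therefore strongly log-concave and lie in $\mathcal P(L)$.

The map $(\xi,u,v)\mapsto(-\xi,v,u)$ preserves $V_0$ and exchanges $V_1^+$ with $V_1^-$. Also, $V_0$ is even in each coordinate other than $\xi$, and $V_1^\pm$ is even. Hence $\epsilon_0(0)=\epsilon_1(0)=0$.

**The answers.** Consider a point $y=(\xi,y^\perp)$ with $u=v=0$. The noisy score of $p_1$ there is $-Ly/(1+Lt)$. That of $p_0$ is
$$\big(g(\xi,t),\,-Ly^\perp/(2+Lt)\big),$$
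where the function $g$ does not depend on the frame defining $u,v$.

Answer every query by these formulas. After $k\le d/2$ queries, choose the $2n$ frame vectors orthogonal to the $\xi$ axis and to all queried points. Both pairs are consistent with the answers, so the rule gives the same output on both.

**The guided means.** For the plus sign, the guided posterior at $0$ has potential
$$\tfrac b2|z|^2+\tfrac\beta2(|u|^2-|v|^2)-\omega h .$$
Given $\xi$, the variables $u_i$ and $v_i$ are independent. Their laws are centered Gaussians of precisions $b+\beta$ and $b-\beta$, tilted by $e^{\lambda\cos u_i}$ and $e^{-\lambda\cos v_i}$ respectively. Here $\lambda=\omega\kappa L\sin(\xi/\sqrt n)$.

Let $A(\xi)=\mathbb E[\cos u_1-\cos v_1\mid\xi]$. Its value at $\lambda=0$ is
$$A_0=e^{-1/(2(b+\beta))}-e^{-1/(2(b-\beta))}\ge\tau/11 .$$
Its derivative in $\lambda$ is a sum of two variances of cosines, so $|A-A_0|\le2\kappa\tau$. By (4),
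$$b\,\mathbb E\xi=\omega\kappa L\sqrt n\ \mathbb E\big[\cos(\xi/\sqrt n)A(\xi)\big].$$

In particular $|\mathbb E\xi|\le\sqrt n/2$. Since $\operatorname{Var}\xi\le1$ and $n\ge4$, we get $\mathbb E\xi^2\le n/2$, and so $\mathbb E\cos(\xi/\sqrt n)\ge3/4$. The expectation on the right is then at least $\frac34\cdot\frac{\tau}{11}-2\kappa\tau\ge\tau/16$. Thus $\mathbb E\xi\ge c\tau^2\sqrt d$.

For the minus sign, $\mathbb E\xi$ has the opposite value. The rule errs by at least $c\tau^2\sqrt d$ on one of the two pairs. ∎

## Appendix D. Theorem 5.3 for Exponentially Many Queries

Let $\tau\le1/4$, use the notation of Section 6.2, and put $R=\tau\sqrt n/320$. We prove the lower bound whenever $k\ge1$ and
$$kd\le e^{c_1R^2},\tag{6}$$
where $c_1$ is a sufficiently small absolute constant. This finishes the theorem: if $d/2<k\le e^{c\tau^2d}$, then $kd\le k^3$, and (6) holds for small $c$. By choosing $c_1$ small, (6) also makes $R$ larger than any constant we need.

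**Step 1: linear conditions for invisibility.** Run the rule on the Gaussian pair (2). List its queries $(y_j,t_j)$ to $p_0$ and add the query $(0,1)$. Let $X=C_c^\infty(\mathbb R^n)$, with norm
$$\|\varphi\|=\max_{r\le2}\sup_u\|\nabla^r\varphi(u)\| .$$
For each $j$, consider the value and the $n$ partial derivatives of
$$\big(e^{-L|u|^2/4}\varphi\big)*\mathcal N(0,t_jI_n)$$
at the $u$-component of $y_j$. These are bounded linear functionals of $\varphi\in X$. Their span $W$ has dimension $N\le2kd$.

Let $F>-1$ be smooth and bounded, with bounded gradient, and suppose that
$$F(\xi,\cdot,v)\in X\quad\text{and}\quad\ell\big(F(\xi,\cdot,v)\big)=0\qquad\text{for all }\ell\in W\text{ and all }\xi,v.\tag{7}$$
Both $e^{-V_0^\circ}$ and the noise kernel factorize. Integrating over $u$ first shows that $(e^{-V_0^\circ}F)*\mathcal N(0,t_jI)$ vanishes at $y_j$ together with its gradient. For $t_j=0$ this follows directly from (7). So replacing $e^{-V_0^\circ}$ by $e^{-V_0^\circ}(1+F)$ changes no answer and keeps $\epsilon_0(0)=0$.

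**Step 2: one measure controls all the functionals.** Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose dual functionals also have norm one. Apply it to the quotient of $X$ by the common kernel of $W$, and lift the vectors to $X$. We obtain a basis $\ell_1,\dots,\ell_N$ of $W$ and functions $e_i\in X$ with
$$\|\ell_i\|=1,\qquad\|e_i\|\le2,\qquad\ell_i(e_j)=\delta_{ij}.$$

The map $\varphi\mapsto(\varphi,\nabla\varphi,\nabla^2\varphi)$ embeds $X$ isometrically in a space of continuous vector-valued functions vanishing at infinity. By the Hahn–Banach and Riesz theorems, each $\ell_i$ is represented by a vector measure of total variation one. Let $\nu$ be the average of their variation measures. Then $\nu$ is a probability measure on $\mathbb R^n$, and
$$|\ell_i(\varphi)|\le N\,\nu(\operatorname{supp}\varphi)\,\|\varphi\|.\tag{8}$$

**Step 3: a large set with small sections.** The guided posterior $Q$ of (2) at $0$ has potential $\frac b2|z|^2-\beta u\cdot v$. Define
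$$S_v=\{u:\ |u|\le3\sqrt n,\ u\cdot v\ge8R\sqrt n\},$$
$$G=\{(u,v):\ |u|,|v|\le2\sqrt n,\ \ u\cdot v\ge16R\sqrt n,\ \ \nu(S_v)\le e^{-R^2}\}.$$
Under $Q$, each of $u,v$ has law $\mathcal N(0,s^2I)$ with $s^2=b/(b^2-\beta^2)\in[\frac45,1]$. We bound three failure probabilities.

- By chi-square tail bounds, $|u|^2$ and $|v|^2$ lie in $[n/2,4n]$ except with probability at most $4e^{-n/30}$.
- Given such a $v$, the variable $u\cdot v$ is Gaussian with mean $\frac\beta b|v|^2\ge32R\sqrt n$ and variance at most $4n$. It falls below $16R\sqrt n$ with probability at most $e^{-32R^2}$.
- For each fixed $u$, the probability over $v$ that $u\in S_v$ is at most $e^{-3R^2}$. Integrating against $\nu$ and applying Markov's inequality gives $Q(\nu(S_v)>e^{-R^2})\le e^{-2R^2}$.

Since $R$ is large and $R^2\le n/10^6$, it follows that
$$Q\big((u,v)\notin G\big)\le e^{-R^2}.\tag{9}$$

Let $G^R$ be the open $R$-neighborhood of $G$. We claim:
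$$\text{for each }v',\ \ \{u':(u',v')\in G^R\}\ \text{ lies in a closed set of }\nu\text{-measure at most }e^{-R^2}.\tag{10}$$
If this section is nonempty, fix $(u_0,v_0)\in G$ with $|v_0-v'|<R$. Any point $(u',v')\in G^R$ is within $R$ of some $(u,v)\in G$. Then $|u'|\le3\sqrt n$ and $|v_0-v|\le2R$, so
$$u'\cdot v_0=u\cdot v+(u'-u)\cdot v+u'\cdot(v_0-v)\ge(16-2-6)R\sqrt n .$$
The section is therefore contained in $S_{v_0}$, which proves (10).

**Step 4: a cutoff with a dimension-free Hessian bound.** We construct a smooth $\chi:\mathbb R^{2n}\to[0,1]$ that equals $1$ on $G$, is supported in $G^R$, and satisfies
$$|\nabla\chi|\le4/R,\qquad\|\nabla^2\chi\|\le16/R^2,\qquad\|\chi\|_{C^4}\le d^C.\tag{11}$$

Following Lasry & Lions, put $\rho=R/2$ and
$$a(y)=\min\{1,\operatorname{dist}(y,G^{R/4})^2/\rho^2\},\qquad A(\zeta)=\sup_y\{a(y)-2|\zeta-y|^2/\rho^2\}.$$
Then $a\le A\le1$, and $A=0$ on $G^{R/4}$. The function $A+2|\zeta|^2/\rho^2$ is a supremum of affine functions, hence convex. The function $A-2|\zeta|^2/\rho^2$ is concave, because it is the supremum over $y$ of the jointly concave function
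$$\big(a(y)-|y|^2/\rho^2\big)-|y-2\zeta|^2/\rho^2 .$$
Thus $\nabla A$ is $(16/R^2)$-Lipschitz.

Let $\chi$ be $1-A$ convolved with a product of copies of a fixed smooth bump density, each rescaled to half-width $R/(8\sqrt d)$. This gives the value on $G$, the support condition and the last two bounds in (11). The first bound follows from the second, since $|\nabla\chi|^2\le2\sup\|\nabla^2\chi\|\cdot\min\{\chi,1-\chi\}$.

**Step 5: exact cancellation.** Define
$$h_0=\kappa LR^2\sin(\xi/R)\,\chi(u,v),\qquad F_0=e^{-h_0}-1,$$
$$H(\xi,u,v)=\sum_{i=1}^N\ell_i\big(F_0(\xi,\cdot,v)\big)\,e_i(u).$$
By (11), $\|\nabla^2h_0\|\le25\kappa L=L/16$. Also $|h_0|\le\omega|h_0|\le R^2/1600$. The function $F=F_0-H$ satisfies (7), because $\ell_i(e_j)=\delta_{ij}$.

We now check that $H$ is negligible. Derivatives in $(\xi,v)$ commute with $\ell_i$, since the difference quotients of $F_0$ converge in $X$. All derivatives of $F_0$ are supported where $(u,v)\in G^R$, and $\|F_0\|_{C^4}\le Ld^Ce^{R^2/1600}$. Hence (8) and (10) give
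$$\|e^{h_0}H\|_{C^2}\le L\,d^CN^2e^{R^2/800}e^{-R^2}\le Le^{-R^2/2},$$
where the last step uses (6) with $c_1$ small.

So $h_1=-\log(1-e^{h_0}H)$ is smooth, with $\|h_1\|_{C^2}\le4Le^{-R^2/2}$. The sum $h=h_0+h_1$ satisfies
$$e^{-h}=1+F,\qquad\|\nabla^2h\|\le L/8,\qquad\omega|h|\le R^2/4 .$$

Take $V_0=V_0^\circ+h$ and keep $V_1$. The Hessians of $V_0$ and of $f=V_1-V_0$ lie between $\frac L8I$ and $\frac{7L}8I$. The new pair is therefore strongly log-concave and lies in $\mathcal P(L)$. By Step 1, it has $\epsilon_0(0)=\epsilon_1(0)=0$, and the rule gives the same output on it as on (2).

**Step 6: the guided mean moves.** The new guided posterior is $Q'\propto e^{\omega h}Q$. By (9), $Q'((u,v)\notin G)\le e^{-R^2/2}$. Under $Q'$, the first identity of (4) reads
$$b\,\mathbb E\xi=\omega\kappa LR\ \mathbb E[\cos(\xi/R)\chi]+\omega\,\mathbb E\,\partial_\xi h_1 .$$
This gives $|\mathbb E\xi|\le R/2$. Since $\operatorname{Var}\xi\le1$, we have $\mathbb E\xi^2\le R^2/2$, and therefore
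$$\mathbb E[\cos(\xi/R)\chi]\ge\tfrac34-e^{-R^2/2}\ge\tfrac12 .$$
Consequently
$$b\,\mathbb E\xi\ge\omega L\big(\kappa R/2-4e^{-R^2/2}\big)\ge c\tau^2\sqrt d .$$
Under $Q$ the mean is zero. The rule errs by at least half the difference on one of the two pairs. ∎

## Appendix E. Proof of Theorem 5.4

Whenever $\epsilon_0(0)=\epsilon_1(0)=0$, the vector $\Delta=0$ is a fixed point and gives $\epsilon_{CH}(0)=0$.

For $\tau\le34^2$, use a pair from Appendix C with $L$ replaced by $\min\{L,1/(4w)\}$. Its fixed point is unique by Theorem 5.2(a), and $|\epsilon_w(0)|\ge c\min\{\tau^2,1\}\sqrt d$. This suffices in that range.

For $\tau>34^2$, use (3). The function $f$ is convex, and $\nabla^2f\preceq\frac L2I$ because $n\alpha^2\le1$. By (4), $\nabla Y_1\succeq(1+L)I=\nabla Y_0$. So $J$ is strongly convex and the fixed point is unique.

Consider the posterior of $p_1$ at $0$. The derivative of $\mathbb E\xi$ in $a$ is $-\operatorname{Var}\xi\le-\frac12$, so we can choose $a$ with $\mathbb E\xi=0$. By symmetry in $y$, we then have $\epsilon_0(0)=\epsilon_1(0)=0$. The first identity of (4) gives
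$$a=\frac{L\alpha}4\sum_i\mathbb E\big[(y_i-\alpha\xi)_++(-y_i-\alpha\xi)_+\big]\ge\frac{L\alpha}4\sum_i\mathbb E\big[|y_i|-\alpha\xi\big].$$
Given $\xi$, each $y_i$ has an even potential with second derivative at most $2$. Its density ratio to $\mathcal N(0,\frac12)$ is thus nondecreasing in $|y_i|$, so $\mathbb E|y_i|\ge\pi^{-1/2}\ge\frac12$. Hence $a\ge L\alpha n/8$.

The mode of the guided posterior has $y=0$ by symmetry. On that axis its potential is
$$\tfrac{1+L}2\xi^2+\tfrac14(-\xi)_+^2+wa\xi .$$
The minimizer satisfies $|\xi|=wa/(\frac32+L)\ge\sqrt{\tau n}/16$. By (4), the mean is within $\sqrt d$ of the mode. Since $d\ge20$,
$$|\epsilon_w(0)|\ge\sqrt{\tau d}/17-\sqrt d\ge\sqrt{\tau d}/34 .\qquad∎$$

## Appendix F. Proof of Theorem 5.5

**A random pair.** Let $N=2k+1$. Fix a nonzero smooth $\varphi$ supported in $(0,1)$ with $\|\varphi\|_{C^2}\le1$. For independent $\theta_j$ uniform on $[-1,1]$, define on $\mathbb R$
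$$F_\theta(z)=\kappa LN^{-2}\sum_{j\in\mathbb Z}\theta_j\varphi(Nz-j),\qquad q_0\propto e^{-Lz^2/4}(1+F_\theta),\qquad q_1\propto e^{-Lz^2/2}.$$
Let $p_0,p_1$ be products of $d$ such factors, with independent coefficients in each coordinate. Since $|(\log(1+F_\theta))''|\le2\kappa L$, the pair lies in $\mathcal P(L)$. It suffices to show that each coordinate contributes at least $c\tau^4N^{-14}$ to the squared error averaged over this random pair.

**Reduction to one coordinate.** Fix a coordinate. Condition on the rule's random seed and on the coefficients and inputs of all other coordinates. The guided factor in the remaining coordinate is proportional to $e^{-az^2/2+\psi}$, where
$$a=(\tau+L)/2,\qquad\psi=-\omega\log(1+F_\theta),\qquad|\psi|\le0.01 .$$
So the densities of the noisy input $x$ and of the posterior are within a factor $e^{0.02}$ of those for $\theta=0$. At the cost of this factor we may take $x$ independent of $\theta$, and then fix $x$.

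For $\theta=0$ the posterior is $\mathcal N(\bar x,1/(1+a))$, with $\bar x=x/(1+a)$. Let $B=[\lceil\bar x\rceil+3,\lceil\bar x\rceil+4]$. Condition on all coefficients except the $N$ whose bumps lie in $B$.

**What the rule does not learn.** Each answer is determined by two linear functionals of the remaining vector $\theta\in[-1,1]^N$. They come from the smoothed unnormalized density and its derivative. Reveal these functionals, orthonormalizing them as they arrive, and reveal more if necessary until there are exactly $N-1$.

By successive use of Fubini's theorem, $\theta$ is conditionally uniform on a chord of the cube. The rule's output is constant on this chord. With probability at least $\frac12$, the point $\theta$ is at distance at least $1/(2N)$ from the boundary of the cube. So with probability at least $\frac12$, the chord has length at least $1/N$.

**Curvature along the chord.** Let $M(\theta)$ be the guided posterior mean. Primes denote derivatives along the chord's unit direction $e$. Both
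$$\psi'=-\frac{\omega F_e}{1+F_\theta}\qquad\text{and}\qquad\psi''=\frac{\omega F_e^2}{(1+F_\theta)^2}\ge0$$
are supported in $B$. Differentiating the posterior mean twice gives
$$M''=\mathbb E\big[(z-M)(\psi''+\psi'^2)\big]-2\,\mathbb E\psi'\ \mathbb E[(z-M)\psi'] .$$

The density comparison above shows that $|M-\bar x|\le1$, so $2\le z-M\le6$ on $B$. It also shows that $B$ has posterior probability at most $1/12$, and that the posterior density on $B$ is at least $c$. By Cauchy–Schwarz, the last term in $M''$ is at most $\mathbb E\psi'^2$ in absolute value. Therefore
$$M''\ge\mathbb E\psi'^2\ge c\,\omega^2\int F_e^2\,dz\ge c\tau^2N^{-5}.$$

A function with second derivative at least $\lambda$ on an interval of length $l$ has second differences at least $\lambda l^2/9$ at spacing $l/3$. Its mean-square distance from any constant is therefore at least $c\lambda^2l^4$. With $l\ge1/N$, the coordinate contributes at least $c\tau^4N^{-14}$. Summing over the coordinates and fixing a pair that attains at least the average proves the theorem. ∎
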